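# Sharp Limits on Certifying the Error of Linear Models from Fewer Samples than Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training error of a model class gives a lower confidence bound on its best achievable risk that is valid under every distribution. This bound is zero once the class interpolates the sample. Müller, Luo and Barber asked whether another valid bound can be informative for a linear model with $d$ parameters and $n\le d$ observations. We answer this question for every moment class. Suppose the features have norm at least $\sqrt d$ and their one-dimensional marginals have $p>2$ bounded moments. Then certifying a risk above $\varepsilon$ requires on the order of $\min\{d,\varepsilon^{1/5}d^{(2p+1)/10}\}$ observations, for every bounded response, and some designs attain this order. At fixed $\varepsilon$, therefore, $9/2$ moments are necessary and sufficient to exclude certificates that use $o(d)$ observations. The impossibility result follows from a general theorem: when a Bayesian predictive density is stable, no valid bound can be much larger than the training error of a posterior draw. We apply it to all log-concave designs and to polynomial regression, and we improve the known bound for Gaussian designs.

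## I. Introduction

Showing that a model class contains no accurate predictor is a basic task in statistics and machine learning. It arises when one justifies moving to a richer model, or argues that an attribute cannot be read off a data representation. A holdout set does not resolve it, because a holdout set evaluates one predictor and the claim concerns all of them.

Consider a laboratory that records $d$ biomarkers and an outcome for $n$ patients. It wants to report that every linear score has mean-squared error above $\varepsilon$, with a guarantee that holds for any patient population. When $n$ is well above $d$, the least-squares training error supports such a report. When $n\le d$, that error is typically zero. Can a different statistic do better?

Müller, Luo and Barber [1] formalized this problem. If a class interpolates $d$ observations, they showed that no valid bound is informative for $n\ll\sqrt d$. They call the range $\sqrt d\lesssim n\le d$ the *in-between regime*, and in [1, Sec. 4.2] they ask whether informative bounds exist there for linear models. For Gaussian features they show that the answer is no when $n\ll d$. Their criterion needs a density and the concentration of an inverse Gram determinant. It leaves the question open under the moment assumptions commonly used for least squares.

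We show that, with $p$ bounded moments, the critical sample size is

$$
n_0:=\min\big\{d,\ \varepsilon^{1/5}d^{(2p+1)/10}\big\}.\tag{1}
$$

At fixed $\varepsilon$, this sweeps the whole in-between regime as $p$ goes from $2$ to $9/2$. Our contributions are as follows.

1. For an arbitrary model class, we limit every valid bound in terms of the training error and the leave-one-out stability of a posterior (Theorem 1).
2. For linear classes, we prove that order $n_0$ observations are necessary under every distribution in the moment class (Theorem 2). No density, independence of coordinates or noise model is assumed.
3. We construct a design and a valid bound for which order $n_0$ observations suffice (Theorem 3). The two results match in both $d$ and $\varepsilon$, without logarithmic factors (Corollary 1).
4. For every log-concave design and every response, we show that a level-$\alpha$ bound is positive with probability at most $\alpha+Cn/d$ (Corollary 2). The Gaussian bound in [1] is $\alpha+O(\sqrt{n/d})$. We also treat polynomial regression on log-concave and Boolean inputs (Corollary 3).

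Short proofs appear in the main text. Longer ones are sketched there and given in full in the Appendix.

### A. Related Work

Lower bounds built from the empirical optimum are classical in stochastic programming [2]. The closest work to ours is [1]. For a class that almost surely interpolates $d$ points, it shows that a valid bound is positive with probability at most $\alpha+n^2/(2d)$. For linear models, [1, Prop. 8] gives the determinant criterion, and [1, Cor. 9] deduces the bound $\alpha+\frac12\sqrt{n/(d-n-1)}$ for Gaussian designs. An appendix there extends this to some further distributions. The criterion does not apply to designs with atoms.

Kong and Valiant [3, Thm. 3] show that distinguishing pure noise from a noiseless linear response takes $\Omega(d)$ observations when the covariance is unrestricted. Distribution-free halfspace testing has similar worst-case lower bounds [4], [5]. Those results exhibit a hard instance, whereas Theorem 2 shows that every distribution in a moment class is hard. Distribution-robust testing [6] also requires validity everywhere and power at one reference distribution, which for halfspaces is the Gaussian.

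Several of our tools come from elsewhere. Comparing an exchangeable law with a mixture of products through the chain rule is a technique from information-theoretic de Finetti theorems [7]. Our matching certificate combines a collision test [8] with the type of quadratic statistic used to estimate signal strength in [3], [9]. Its design is the classical random embedding of $\ell_2^d$ into $\ell_p^{M}$ with $M\approx d^{p/2}$ [10]. Proposition 2 is a routine use of the small-ball method [11].

### B. Outline

Section II defines validity and the moment classes. Section III proves the general limit, and Section IV derives the sharp rate for linear classes. Section V applies the results to standard designs, and Section VI concludes.

## II. Problem Setup

Let $Z=(X,Y)$ have law $P$, where $X$ lies in a standard Borel space and $Y\in\mathbb R$. For a predictor $f$ and a class $\mathcal F$, put

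$$
R_P(f)=\mathbb E_P(Y-f(X))^2,\qquad R_P(\mathcal F)=\inf_{f\in\mathcal F}R_P(f).
$$

A possibly randomized statistic $L=L(Z_1,\dots,Z_n)\ge0$ is a *valid bound* at level $\alpha$ if

$$
Q^n\{L>R_Q(\mathcal F)\}\le\alpha\quad\text{for every distribution }Q.\tag{2}
$$

The statistic may be designed with a particular $P$ in mind, as long as (2) holds. If $\hat R_n$ is the minimum training error over $\mathcal F$, then $\mathbb E_Q\hat R_n\le R_Q(\mathcal F)$. Markov's inequality therefore shows that $\alpha\hat R_n$ is valid [1, Thm. 2].

Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. Let $n^*(P,\varepsilon)$ be the least $n$ for which some valid bound satisfies $P^n\{L>\varepsilon\}\ge1-\delta$.

A feature map $\phi$ with values in $\mathbb R^d$ defines the linear class $\mathcal F_\phi=\{\langle v,\phi(\cdot)\rangle:v\in\mathbb R^d\}$. Applying an invertible matrix to $\phi$ leaves this class unchanged. Write $W=\phi(X)$. For $p>2$ and $\kappa\ge1$, call $P$ *$(p,\kappa)$-spread* if

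$$
|Y|\le1\ \text{ and }\ |W|\ge\sqrt d\ \text{ a.s.},\qquad \|\langle\theta,W\rangle\|_p\le\kappa|\theta|\quad\text{for all }\theta\in\mathbb R^d.\tag{3}
$$

For whitened features, the last condition is the usual $L_p$–$L_2$ norm equivalence. Some lower bound on $|W|$ is needed, since observations with $W=0$ reveal the error of all predictors at once.

Two reductions widen the scope of (3). If it holds after conditioning on an event $E$, we apply our results to $P(\cdot\mid E)$ and add $nP(E^c)$ to the probability bound. If $|Y|\le B$, we apply them to $Y/B$, with $\varepsilon/B^2$ in place of $\varepsilon$.

**Notation:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|_p$ is the $L_p$ norm of a random variable, and $\bar p=\min\{p,4\}$. Constants $C$ may change between occurrences and depend only on the parameters named in the result being proved.

## III. General Limits on Valid Bounds

To limit $L$ under $P$, it suffices to imitate $P^n$ by a mixture of laws $Q^n$ for which $R_Q(\mathcal F)$ is small. We construct the mixture from a posterior.

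Let $\mathcal F=\{f_g\}$ be measurably parametrized by a standard Borel space. Choose a prior $\pi$ and a bounded, strictly positive, measurable function $w(g,z)$. For a finite sample $S$, define

$$
\pi_S(dg)\propto\pi(dg)\prod_{z\in S}w(g,z),\qquad F(z\mid S)=\int w(g,z)\,\pi_S(dg).
$$

Also choose a measurable family of *good* samples that is closed under permuting and deleting observations. For independent $Z_i\sim P$, let $E_j$ be the event that $(Z_1,\dots,Z_j)$ is good, and let $\gamma_j=\mathbb P(E_j)$.

**Theorem 1.** *Let $N\ge n$ with $\gamma_N>0$, and let $c(z)$ be bounded and measurable. Put $G=\log F(Z_N\mid Z_1,\dots,Z_{N-1})-c(Z_N)$ and*

$$
\Delta=\frac N{\gamma_N}\Big(\mathbb E\big[(e^G-1-G)\mathbf 1_{E_N}\big]+\mathbb E\big[e^G\mathbf 1_{E_{N-1}\setminus E_N}\big]\Big).\tag{4}
$$

*Let*

$$
r=\mathbb E\Big[\int(Y_N-f_g(X_N))^2\,\pi_{Z_1,\dots,Z_N}(dg)\ \Big|\ E_N\Big]
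$$

*be the expected training error of a posterior draw on a good sample. Then every valid bound satisfies, for all $\varepsilon>0$,*

$$
P^n\{L>\varepsilon\}\le\alpha+\frac r\varepsilon+(1-\gamma_N)+\sqrt{\Delta/2}.\tag{5}
$$

*Proof sketch.* Draw a good sample, draw $g$ from its posterior, and let $Q_g$ be the law of one observation given $g$. The average risk of $f_g$ under $Q_g$ is exactly $r$. Given $g$, the observations are on average within relative entropy $\Delta$ of independent draws from $Q_g$. Now apply (2) to each $Q_g$. See Appendix A.

**Remark 1.** The function $c$ removes the dependence of the predictive density on the new point alone. When $G$ is small, the first expectation in (4) is about $\mathbb E G^2/2$. Thus what matters is whether the log predictive density at a fixed point has variance $o(1/N)$ over training samples. Outside the good event, only an upper bound on that density is required.

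## IV. Sharp Bounds for Linear Classes

We apply Theorem 1 to Bayesian linear regression. Let $U=W/|W|$ and

$$
\Lambda=\sup_{\dim H\le d/2}\mathbb E\,\mathrm{dist}(U,H)^{-2}\in[1,\infty],
$$

where $H$ ranges over linear subspaces. Finiteness of $\Lambda$ is used only in Corollary 2.

**Proposition 1.** *Let $P$ be $(p,\kappa)$-spread and let $L$ be valid for $\mathcal F_\phi$. For all $0<\tau\le\beta\le1$ and $\varepsilon>0$,*

$$
P^n\{L>\varepsilon\}\le\alpha+C\Big(\frac{\tau^2}{\beta^2\varepsilon}+\frac n{d^{\bar p/4}}+\frac{n\beta^2}{\sqrt d}+\sqrt\Xi\Big),\tag{6}
$$

*where $C=C(p,\kappa)$ and*

$$
\Xi=\min\Big\{\frac{n^2}{\tau d^{p/2}},\ \frac{n^{3/2}\sqrt\Lambda}{d^{p/4}}\Big\}.
$$

*Proof sketch.* Shrink the responses by $\beta$, and use a standard Gaussian prior with noise variance $\tau^2$. Call a sample good if all its leave-one-out predictive variances are at least $1/2$. The four terms in (6) come from the training error, the predictive variance, the predictive mean, and samples that cease to be good. See Appendix B.

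**Theorem 2.** *Let $P$ be $(p,\kappa)$-spread and $d^{2-p}\le\varepsilon\le1$. Every valid bound for $\mathcal F_\phi$ satisfies*

$$
P^n\{L>\varepsilon\}\le\alpha+C(p,\kappa)\,(n/n_0)^{4/5}.
$$

*Proof.* We may assume $t:=n/n_0\le1$. The range of $\varepsilon$ gives $\sqrt d\le n_0\le d^{\bar p/4}$, because $(2p+1)/10\le p/4$. In (6), take

$$
\beta=d^{1/4}n_0^{-1/2},\qquad \tau=t^{2/5}\beta\sqrt\varepsilon .
$$

The first three terms are at most $t^{4/5}$, $t$ and $t$. Since $n_0^{5/2}\le\sqrt\varepsilon\,d^{p/2+1/4}$, we also have $\Xi\le t^{8/5}$. ∎

**Remark 2.** A valid bound for a larger class is valid for $\mathcal F_\phi$, so Theorem 2 applies to every class containing $\mathcal F_\phi$. For labels in $\{\pm1\}$, it also limits valid lower bounds on the classification error of halfspaces, because $\mathbf 1\{yf(x)\le0\}\le(y-f(x))^2$.

We turn to achievability. With order $d$ observations, the training error works.

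**Proposition 2.** *Let $P$ be $(p,\kappa)$-spread, with $\mathbb EWW^{\mathsf T}\succeq I$ and $R_P(\mathcal F_\phi)\ge\rho>0$. There are $\varepsilon_0\in(0,1/8]$ and $C$, depending only on $p,\kappa,\rho,\alpha,\delta$, such that $P^n\{\alpha\hat R_n>\varepsilon_0\}\ge1-\delta$ for $n\ge Cd$.*

*Proof.* Let $e_v=Y-\langle v,W\rangle$. Since $\rho\le1$ and $\|e_v\|_2\ge\sqrt\rho$,

$$
\|e_v\|_p\le1+\kappa(1+\|e_v\|_2)\le3\kappa\|e_v\|_2/\sqrt\rho .
$$

The Paley–Zygmund inequality gives $P\{e_v^2\ge\rho/2\}\ge2c_0:=(\rho/(18\kappa^2))^{p/(p-2)}$. These events form a class of VC dimension $O(d)$, so their expected uniform empirical deviation is $O(\sqrt{d/n})$ [12]. For $n\ge Cd$, with probability at least $1-\delta$, they all have empirical frequency at least $c_0$. Then $\hat R_n\ge c_0\rho/2$, and we take $\varepsilon_0=\alpha c_0\rho/4$. ∎

When $p<9/2$, another bound can succeed long before the training error does.

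**Theorem 3.** *Let $p>2$ and $\kappa_p=4(\sqrt p+1)$. There are $C,d_0,\varepsilon_0>0$, depending only on $p,\alpha,\delta$, with the following property. For $d\ge d_0$ and $\phi(x)=2x$ on $\mathbb R^d$, there is a $(p,\kappa_p)$-spread distribution $P$ with $\mathbb EWW^{\mathsf T}\succeq I$ such that*

$$
n^*(P,\varepsilon)\le Cn_0\qquad\text{whenever }\ d^{2-p}\log^3d\le\varepsilon\le\varepsilon_0 .
$$

*Proof sketch.* Let $X$ be uniform on about $d^{p/2}$ Gaussian points, and let $Y$ be an independent sign. Suppose $\langle v,\cdot\rangle$ has risk $O(\varepsilon)$ under some $Q$ with the same support. Fix a scale $s$.

If $|v|\le s$, then $|\mathbb E_QYX|\gtrsim1/s$. A quadratic statistic detects this once $n\gtrsim s^2\sqrt d$. If $|v|>s$, then $Q$ concentrates on two thin slabs containing about $d^{p/2}\sqrt\varepsilon/s$ design points. A point repeats once $n^2$ exceeds this number. Balancing the two requirements gives $n^{5/2}\asymp\sqrt\varepsilon\,d^{p/2+1/4}$. See Appendix C.

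Theorems 2 and 3 and Proposition 2 together give the main result.

**Corollary 1.** *The following hold for all sufficiently large $d$, with constants independent of $d$ and $\varepsilon$.*

*(i) For $p>2$, $\kappa\ge\kappa_p$ and $\varepsilon$ in the range of Theorem 3,*

$$
\min_{(\phi,P):\ P\text{ is }(p,\kappa)\text{-spread}}n^*(P,\varepsilon)\ \asymp\ \min\big\{d,\ \varepsilon^{1/5}d^{(2p+1)/10}\big\}.
$$

*(ii) If $p\ge9/2$, every $P$ as in Proposition 2 has $n^*(P,\varepsilon_0)\asymp d$, and the training error attains this order. For each $2<p<9/2$, some such $P$ has $n^*(P,\varepsilon_0)=o(d)$.*

### A. Limitations of the Bounds

Part (i) identifies the most favorable distribution in each moment class. For $p<9/2$, it does not give $n^*(P,\varepsilon)$ for each individual $P$. The bound constructed in Theorem 3 is valid under every distribution, but it uses knowledge of the support of its target design. Theorem 2 applies to bounds with such knowledge as well.

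## V. Illustration of Results

We use three facts about an isotropic log-concave vector $\xi\in\mathbb R^D$.

- **(L1)** $\mathbb P\{|\xi|\notin[\sqrt D/2,\,2\sqrt D]\}\le Ce^{-c\sqrt D}$ for universal $C,c>0$ [13].
- **(L2)** Every polynomial $q$ of degree at most $k$ satisfies $\|q(\xi)\|_p\le C_{p,k}\|q(\xi)\|_2$ [14].
- **(L3)** Every three-dimensional marginal of $\xi$ has density bounded by a universal constant [15].

**Log-Concave Designs:** Here even strict positivity of the risk cannot be certified.

**Corollary 2.** *Let $X$ have a log-concave density on $\mathbb R^d$, and let $Y$ have any conditional law given $X$. Every valid bound for the class of linear functions satisfies $P^n\{L>0\}\le\alpha+Cn/d$, where $C$ is universal.*

*Proof.* We may assume $d$ is large. Project $X$ onto a subspace of dimension $D=d-1$ orthogonal to $\mathbb EX$, and whiten it. This gives an isotropic log-concave $\xi$ that is linear in $X$. Take $W=2\xi$.

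Condition on $E=\{\sqrt D/2\le|\xi|\le2\sqrt D,\ |Y|\le B\}$. By (L1), we can choose $B$ so that $P(E^c)\le1/d$. By (L2), after rescaling $Y$, the conditional law is $(10,\kappa)$-spread with $\kappa$ universal.

Given $H$, let $\Pi$ project onto a three-dimensional subspace of $H^\perp$. On $E$ we have $\mathrm{dist}(U,H)^{-2}\le4D|\Pi\xi|^{-2}$, so (L3) gives $\Lambda\le Cd$. Hence $\Xi\le Cn^2/d^2$ for every $\tau$. In (6), set $\tau=\beta^2$, let $\beta\to0$, and then let $\varepsilon\to0$. ∎

If $(X,Y)$ has a density, the training error is almost surely positive at $n=d+1$. The order $d$ is therefore sharp.

**Polynomial Regression:** The features are now strongly dependent, and they need not have a density.

**Corollary 3.** *Let $X$ be uniform on $\{\pm1\}^D$ or have a log-concave density on $\mathbb R^D$, and let $|Y|\le1$. Let $\mathcal F$ be the space of polynomial functions of degree at most $k$, and let $d$ be its dimension. For every $a>0$, every valid bound satisfies*

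$$
P^n\{L>d^{-a}\}\le\alpha+C(k,a)\,n/d .
$$

*Proof.* Put $p=a+6$. Suppose first that $P$ is $(p,\kappa)$-spread. Then (6), with $\beta=d^{-1/4}$ and $\tau=\beta d^{-(a+1)/2}$, gives the claim. It remains to check (3).

On the cube, let $\phi$ list the parities of degree at most $k$. Then $|W|^2=d$, and hypercontractivity gives $\kappa=(p-1)^{k/2}$ [16].

In the log-concave case, affine invariance lets us assume that $X$ is isotropic. Let $\phi$ list an orthonormal basis of $\mathcal F$ in $L_2(P_X)$. The moment bound is (L2). Cauchy–Schwarz, applied to $q=\langle x,\cdot\rangle^k$, gives

$$
|\phi(x)|\ge q(x)/\|q(X)\|_2\ge|x|^k/C_k .
$$

Since $d\le(2D)^k$, a constant multiple of $\phi$ satisfies (3) after conditioning on $|X|\ge\sqrt D/2$. By (L1), the conditioning costs at most $C_kn/d$. ∎

**Remark 3.** On the cube, $d^{-a}$ cannot be replaced by zero. Let $Y$ be a function of $X$ whose values are linearly independent over $\mathbb Q$. Any $d+1$ feature vectors satisfy a rational linear relation that their labels violate. So there is $\eta>0$ such that each predictor has absolute error below $\eta$ at no more than $d$ points. The support and collision checks of Appendix C then certify a risk of $\eta^2/4$ from $O(\sqrt d)$ observations, for fixed $k$ and large $D$.

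## VI. Concluding Remarks

Whether a linear model can be shown to be inaccurate while it still interpolates depends on the moments of its features. With $9/2$ bounded moments, no valid method improves on the order of the sample size needed by the training error. With fewer, every exponent between $1/2$ and $1$ occurs. Theorem 1 uses no linear structure, and it may apply to other classes with stable posteriors. A characterization of $n^*(P,\varepsilon)$ for each individual distribution remains open.

## Appendix

### A. Proof of Theorem 1

Assume $\Delta<\infty$ and write $S=(Z_1,\dots,Z_{N-1})$. Let $J$ be the joint law obtained by drawing $(S,Z_N)$ from $P^N(\cdot\mid E_N)$ and then drawing $g$ from its posterior. Bayes' rule gives

$$
J(dS,dg,dz)=\frac1{\gamma_N}P^{N-1}(dS)\,\pi_S(dg)\,\frac{w(g,z)\mathbf 1\{(S,z)\text{ good}\}}{F(z\mid S)}\,P(dz).\tag{7}
$$

Under $J$, the observations are exchangeable given $g$. Let $Q_g$ be their common conditional law. Let $J'$ have the same marginal for $g$, with the observations drawn independently from $Q_g$. The chain rule, exchangeability and monotonicity of mutual information give

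$$
\mathrm{KL}(J\|J')=\sum_{j=1}^N I_J(Z_j;Z_1,\dots,Z_{j-1}\mid g)\le N\,I_J(Z_N;S\mid g).\tag{8}
$$

Define

$$
A(g)=\int w(g,z)e^{-c(z)}P(dz),\qquad B(g,S)=\int\frac{w(g,z)\mathbf 1\{(S,z)\text{ good}\}}{F(z\mid S)}P(dz).
$$

Both are finite and positive $J$-almost surely. For any probability kernel $\tilde Q_g$,

$$
I_J(Z_N;S\mid g)\le\mathbb E_J\,\mathrm{KL}\big(J(Z_N\in\cdot\mid g,S)\,\big\|\,\tilde Q_g\big).
$$

Choose $\tilde Q_g(dz)=w(g,z)e^{-c(z)}P(dz)/A(g)$. By (7), the log-likelihood ratio is $-G+\log(A/B)$. Therefore

$$
I_J(Z_N;S\mid g)\le\mathbb E_J[A/B]-\mathbb E_J[1+G].\tag{9}
$$

The marginal of $(S,g)$ is $\gamma_N^{-1}B(g,S)P^{N-1}(dS)\pi_S(dg)$. Moreover, $B>0$ forces $S$ to be good. Hence

$$
\mathbb E_J[A/B]\le\frac1{\gamma_N}\mathbb E\Big[\mathbf 1_{E_{N-1}}\int A\,d\pi_S\Big]=\frac1{\gamma_N}\mathbb E\big[\mathbf 1_{E_{N-1}}e^G\big].
$$

Split $E_{N-1}$ into $E_N$ and $E_{N-1}\setminus E_N$. Then (8) and (9) give $\mathrm{KL}(J\|J')\le\Delta$. By Pinsker's inequality, the law of the sample under $J'$ is within total variation distance $1-\gamma_N+\sqrt{\Delta/2}$ of $P^N$.

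Finally, evaluate $L$ on the first $n$ observations under $J'$. If $L>\varepsilon$, then either $L>R_{Q_g}(\mathcal F)$ or $R_{Q_g}(f_g)>\varepsilon$. The first event has probability at most $\alpha$, by (2) applied conditionally on $g$. The second has probability at most $r/\varepsilon$, because $\mathbb E R_{Q_g}(f_g)=\mathbb E_J(Y_N-f_g(X_N))^2=r$. ∎

### B. Proof of Proposition 1

Put $m=d/\kappa^2$. By (3) and $|U|=1$, every $\theta$ with $|\theta|\le1$ satisfies

$$
\|\langle\theta,U\rangle\|_p\le m^{-1/2},\qquad\mathbb E\langle\theta,U\rangle^4\le m^{-\bar p/2}.\tag{10}
$$

We may assume that $nd^{-\bar p/4}$ and $n\beta^2/\sqrt d$ are below a small constant depending on $p$ and $\kappa$, since otherwise (6) is trivial. In particular, $2n\le m/8$.

**The posterior.** We work on the full-measure set where $|Y|\le1$ and $|W|\ge\sqrt d$. For $z=(x,y)$, put $u=\phi(x)/|\phi(x)|$ and $b=\beta\sqrt d\,y/|\phi(x)|$, so that $|b|\le\beta$. Choose

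$$
f_g(x)=\frac{\langle g,\phi(x)\rangle}{\beta\sqrt d},\qquad\pi=\mathcal N(0,I_d),\qquad w(g,z)=\frac1\tau\exp\Big(-\frac{(b-\langle g,u\rangle)^2}{2\tau^2}\Big).
$$

Then $\pi_S=\mathcal N(\hat g_S,\Gamma_S)$, where $\Gamma_S=(I+\tau^{-2}\sum_{i\in S}u_iu_i^{\mathsf T})^{-1}\preceq I$. The mean $\hat g_S$ attains

$$
T_S=\min_g\Big\{|g|^2+\tau^{-2}\sum_{i\in S}(b_i-\langle g,u_i\rangle)^2\Big\},
$$

so $|\hat g_S|^2\le T_S$. With $\mu=\langle\hat g_S,u\rangle$ and $V=V(u\mid S)=\tau^2+u^{\mathsf T}\Gamma_Su\in[\tau^2,2]$, we have

$$
F(z\mid S)=V^{-1/2}e^{-(b-\mu)^2/(2V)}.
$$

The Sherman–Morrison formula and completion of the square give

$$
V(u\mid S)-V(u\mid S,z')=\frac{\langle u,\Gamma_Su'\rangle^2}{V(u'\mid S)},\tag{11}
$$

$$
T_{S,z}=T_S+\frac{(b-\mu)^2}V,\qquad b-\langle\hat g_{S,z},u\rangle=\frac{\tau^2(b-\mu)}V,\qquad u^{\mathsf T}\Gamma_{S,z}u\le\tau^2.\tag{12}
$$

Call $S$ good if $V(u_i\mid S\setminus i)\ge1/2$ for every $i$. By (11), deleting observations preserves this property.

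**Step 1: Good samples are likely.** Fix $j\le2n$. For distinct $i,l\le j$, let $S_{l,i}=(Z_k:k<l,\ k\ne i)$ and

$$
\xi_{l,i}=\langle\Gamma_{S_{l,i}}U_i,U_l\rangle^2\in[0,1].
$$

Suppose $\sum_{l\ne i}\xi_{l,i}\le1/4$ for every $i$. Write $v_i=V(U_i\mid Z_1,\dots,Z_{i-1})$. By (11), $v_i=1+\tau^2-\sum_{l<i}\xi_{l,i}/v_l$, so induction gives $v_i\ge1/2$ for all $i$. Since $V(U_l\mid S_{l,i})\ge v_l$, a second use of (11) gives

$$
V\big(U_i\mid(Z_l)_{l\le j,\,l\ne i}\big)\ge1-2\sum_{l\ne i}\xi_{l,i}\ge\tfrac12 .
$$

Thus $E_j$ holds.

Now fix $i$. Reveal $U_i$ first and the other vectors in order. By (10), the conditional first, second and $p$th moments of $\xi_{l,i}$ are at most $m^{-1}$, $m^{-\bar p/2}$ and $m^{-p/2}$, respectively. The conditional means therefore sum to at most $1/8$.

Let $D_l$ be $\xi_{l,i}$ minus its conditional mean. Rosenthal's martingale inequality [17, Thm. 2.12] states that

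$$
\mathbb E\Big|\sum_lD_l\Big|^p\le C_p\Big\{\mathbb E\Big(\sum_l\mathbb E[D_l^2\mid\text{past}]\Big)^{p/2}+\sum_l\mathbb E|D_l|^p\Big\}.
$$

The right side is at most $C\{(jm^{-\bar p/2})^{p/2}+jm^{-p/2}\}\le Cjm^{-p/2}$. The last step uses $jm^{-p/2}\le1$ when $p\le4$, and $j/m^2\le1/m$ when $p>4$. Markov's inequality and a union bound over $i$ yield

$$
1-\gamma_j\le Cj^2m^{-p/2}.\tag{13}
$$

The differences $\gamma_{j-1}-\gamma_j$ for $n<j\le2n$ sum to at most $1-\gamma_{2n}$. We can therefore fix $N\in(n,2n]$ with

$$
h:=\mathbb P(E_{N-1}\setminus E_N)\le Cnm^{-p/2}.\tag{14}
$$

Our initial reduction and (13) also give $\gamma_N\ge1/2$. From now on, $S=(Z_1,\dots,Z_{N-1})$, and $V,\mu,b$ refer to $Z_N$.

**Step 2: The predictive variance.** Define

$$
\bar V(u)=\max\{1/2,\ \mathbb E_SV(u\mid S)\},\qquad\theta_i=\frac{\Gamma_{S\setminus i}U_i}{\sqrt{V(U_i\mid S\setminus i)}}.
$$

Since $\Gamma_{S\setminus i}^2\preceq\Gamma_{S\setminus i}$, we have $|\theta_i|\le1$. The Efron–Stein inequality and (11) give $\mathrm{Var}_SV(u\mid S)\le\sum_i\mathbb E\langle u,\theta_i\rangle^4$. On $E_N$ we have $|V-\bar V|\le|V-\mathbb E_SV|$. Averaging over $U_N$, which is independent of the $\theta_i$, and using (10), we obtain

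$$
\mathbb E\big[(V-\bar V)^2\mathbf 1_{E_N}\big]\le Nm^{-\bar p/2}.\tag{15}
$$

**Step 3: The predictive mean.** Let $t_j=\|T_{Z_1,\dots,Z_j}\mathbf 1_{E_j}\|_{p/2}$, with $t_0=0$. Let $\mu_j$ be the predictive mean at step $j$. By (10), $\|\mu_j^2\mathbf 1_{E_{j-1}}\|_{p/2}\le t_{j-1}/m$. On $E_j$, the increment of $T$ in (12) is at most $4\beta^2+4\mu_j^2$. Hence

$$
t_j\le(1+4/m)t_{j-1}+4\beta^2.
$$

For $j\le m/8$, this gives $t_j\le4j\beta^2e^{1/2}\le7j\beta^2$. In particular,

$$
\|\mu\mathbf 1_{E_{N-1}}\|_p^2\le7N\beta^2/m.\tag{16}
$$

**Step 4: Bounding $\Delta$.** Take $c(z)=-\frac12\log\bar V(u)-b^2/(2\bar V(u))$, which is bounded. Then $e^G\le4V^{-1/2}$ always. On $E_N$, both $V$ and $\bar V$ lie in $[1/2,2]$, so

$$
G\le2,\qquad|G|\le3|V-\bar V|+2\beta|\mu|+\mu^2 .
$$

For $x\le2$ we have $e^x-1-x\le C\min\{x^2,|x|\}$. Also $\min\{\mu^4,\mu^2\}\le|\mu|^{\bar p}$. Thus, on $E_N$,

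$$
e^G-1-G\le C\big\{(V-\bar V)^2+\beta^2\mu^2+|\mu|^{\bar p}\big\}.
$$

Put $a_1=Nm^{-\bar p/4}$ and $a_2=N\beta^2/\sqrt m\le1$. By (15) and (16),

$$
N\,\mathbb E\big[(e^G-1-G)\mathbf 1_{E_N}\big]\le C\big(a_1^2+a_2^2+a_1a_2^{\bar p/2}\big)\le C(a_1^2+a_2^2).
$$

We bound the second expectation in (4) in two ways. Since $V\ge\tau^2$, it is at most $4h/\tau$. Alternatively, $\Gamma_S$ dominates the projection onto the orthogonal complement of $U_1,\dots,U_{N-1}$. This gives $\mathbb EV^{-1}\le\Lambda$, and Cauchy–Schwarz bounds the expectation by $4\sqrt{h\Lambda}$. With (14),

$$
\Delta\le C(a_1^2+a_2^2+\Xi).\tag{17}
$$

**Step 5: The training error.** The loss at $Z_N$ equals $|W_N|^2(b-\langle g,U_N\rangle)^2/(\beta^2d)$. By (12), its posterior mean on $E_N$ is at most

$$
\frac{\tau^2|W_N|^2}{\beta^2d}+\frac{4\tau^4}{\beta^2}\Big(\beta Y_N-\frac{\langle\hat g_S,W_N\rangle}{\sqrt d}\Big)^2 .
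$$

By (3), $\mathbb E|W_N|^2\le\kappa^2d$. The squared bracket, restricted to $E_{N-1}$, has expectation at most $2\beta^2+2t_{N-1}/m\le4\beta^2$. Hence $r\le C\tau^2/\beta^2$.

Finally, (13) gives $1-\gamma_N\le Ca_1^2\le Ca_1$. Substituting these bounds and (17) into (5) proves (6). ∎

### C. Proof of Theorem 3

**The design.** Let $M=\lceil d^{p/2}\rceil$. For large $d$, there are distinct points $x_1,\dots,x_M\in\mathbb R^d$ with the following properties.

- **(a)** $\sqrt d/2\le|x_j|\le2\sqrt d$ for all $j$, and $|\langle x_i,x_j\rangle|\le\sqrt d\log d$ for $i\ne j$.
- **(b)** The matrix $\Sigma=M^{-1}\sum_jx_jx_j^{\mathsf T}$ satisfies $I/2\preceq\Sigma\preceq2I$.
- **(c)** $(M^{-1}\sum_j|\langle\theta,x_j\rangle|^p)^{1/p}\le2(\sqrt p+1)|\theta|$ for all $\theta$.
- **(d)** Every slab $\{x:|\langle v,x\rangle-y|\le a\}$ with $v\ne0$ contains at most $2Ma/|v|+C_pd\log d$ of the points.

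To see this, draw the points independently from $\mathcal N(0,I_d)$. Property (a) holds with probability $1-o(1)$ by Gaussian tail bounds and a union bound. So does (b), by the standard singular value bounds for Gaussian matrices, because $M/d\to\infty$.

The Chevet–Gordon inequality [18] bounds the expected $\ell_2\to\ell_p$ norm of an $M\times d$ standard Gaussian matrix by $\sqrt p\,M^{1/p}+\sqrt d$. Since $\sqrt d\le M^{1/p}$, property (c) holds with probability at least $1/2$.

The relative Vapnik–Chervonenkis inequality [12, Sec. 5] implies the following for a class of VC dimension $O(d)$. With probability $1-o(1)$, every set in the class contains at most twice its expected number of points plus $O(d\log M)$. Slabs form such a class, and the slab in (d) has Gaussian measure at most $a/|v|$. This gives (d).

Fix such points. Under $P$, let $X$ be uniform on them and let $Y$ be an independent uniform sign. Then $P$ is $(p,\kappa_p)$-spread, $\mathbb EWW^{\mathsf T}\succeq I$, and $R_P(\mathcal F_\phi)=1$. Take $\varepsilon_0\le1/8$ from Proposition 2, which gives $n^*(P,\varepsilon)\le Cd$. It remains to show that $n^*(P,\varepsilon)\le Cn_1$, where $n_1=\varepsilon^{1/5}d^{(2p+1)/10}$.

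Put $s=(n_1/\sqrt d)^{1/2}$. The definitions and the range of $\varepsilon$ give

$$
n_1^2=d^{p/2}\sqrt\varepsilon/s,\qquad n_1^2\ge d\log d,\qquad s\ge(\log d)^{3/10}.\tag{18}
$$

**The bound.** Let $K_0=16/\delta$ and $K_1=9/\alpha^2$. Choose $K$ large in terms of $p,\alpha,\delta$, and then choose $d_0$ large. Use $2k$ observations, where $k=\lceil Kn_1\rceil$. Set $L=2\varepsilon$ if all four checks below pass, and $L=0$ otherwise.

1. Every observation lies in the support of $P$.
2. The vectors $X_1,\dots,X_{2k}$ are distinct.
3. $k^{-1}\sum_{i\le k}\langle X_i,X_{k+i}\rangle^2\le K_0d$.
4. $\hat T:=\big\langle k^{-1}\sum_{i\le k}Y_iX_i,\ k^{-1}\sum_{i>k}Y_iX_i\big\rangle\le1/(32s^2)$.

**Power under $P$.** Check 1 always passes. By (18), Check 2 fails with probability at most $2k^2/M\le8K^2/s=o(1)$. The statistic in Check 3 has mean $\operatorname{tr}\Sigma^2\le4d$, so that check fails with probability at most $\delta/4$. Finally, $\hat T$ has mean zero and variance at most $4d/k^2\le4/(K^2s^4)$, so Check 4 fails with probability at most $4096/K^2$. Thus $L>\varepsilon$ with probability at least $1-\delta$.

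**Validity.** Let $R_Q(\mathcal F_\phi)<2\varepsilon$. We must show that all checks pass with probability at most $\alpha$.

If $Q$ gives the support of $P$ mass below $1/2$, Check 1 passes with probability at most $4^{-k}\le\alpha$. Otherwise, condition $Q$ on that support, which can only increase the probability of passing. For the conditioned law, still denoted $Q$, some $v$ satisfies

$$
\mathbb E_Q(Y-\langle v,X\rangle)^2\le4\varepsilon\le\tfrac12.\tag{19}
$$

Let $X'$ be an independent copy of $X$, and put

$$
\chi=\sum_jQ\{X=x_j\}^2,\qquad\omega=\mathbb E\big[\langle X,X'\rangle^2\mathbf 1\{X\ne X'\}\big].
$$

*Case 1: $\chi\ge K_1/k^2$.* The number of pairs $i\le k<j$ with $X_i=X_j$ has mean $k^2\chi$ and variance at most $k^2\chi+2k^3\chi^{3/2}$. By Chebyshev's inequality, Check 2 passes with probability at most $1/K_1+2/\sqrt{K_1}\le\alpha$.

*Case 2: $\omega>2K_0d$.* The variables $\langle X_i,X_{k+i}\rangle^2\mathbf 1\{X_i\ne X_{k+i}\}$ are independent, have mean $\omega$, and lie in $[0,d\log^2d]$ by (a). Check 3 therefore passes with probability at most $4d\log^2d/(k\omega)\le\alpha$.

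*Case 3: $\chi<K_1/k^2$ and $\omega\le2K_0d$.* We first show that $|v|\le s$. By (19) and Markov's inequality, the two slabs $|\langle v,x\rangle\pm1|\le\sqrt{8\varepsilon}$ together have $Q$-mass at least $1/2$. If $|v|>s$, then (d) and (18) show that they contain at most $C'n_1^2$ design points, where $C'$ depends only on $p$. Cauchy–Schwarz then gives

$$
\chi\ge\frac1{4C'n_1^2}\ge\frac{K^2}{4C'k^2},
$$

which is impossible for large $K$.

Let $\nu=\mathbb E_QYX$. By (19), $\langle v,\nu\rangle\ge1-2^{-1/2}\ge1/4$. Hence $|\nu|^2\ge1/(16s^2)$.

Let $\Sigma_Q=\mathbb E_QXX^{\mathsf T}$. Since $k^2\ge K^2d$, for large $K$ we have

$$
\|\Sigma_Q\|_F^2=\mathbb E\langle X,X'\rangle^2\le\omega+16d^2\chi\le(2K_0+1)d .
$$

The statistic $\hat T$ has mean $|\nu|^2$. Because $\mathrm{Cov}_Q(YX)\preceq\Sigma_Q$,

$$
\mathrm{Var}\,\hat T\le\frac{2|\nu|^2\|\Sigma_Q\|_F}k+\frac{\|\Sigma_Q\|_F^2}{k^2}=|\nu|^4(2\zeta+\zeta^2),\qquad\zeta:=\frac{\|\Sigma_Q\|_F}{k|\nu|^2}\le\frac{16\sqrt{2K_0+1}}K .
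$$

Passing Check 4 requires $\hat T\le|\nu|^2/2$. By Chebyshev's inequality, this has probability at most $4(2\zeta+\zeta^2)\le\alpha$ for large $K$. Thus $L$ is valid, and $n^*(P,\varepsilon)\le2k\le Cn_1$. ∎
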